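# The sharp exponent of encoder protection for stable memoryless encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An erasure recovery matrix lets a receiver repair and decode a transmission without knowing the encoding frame, but $n$ independent messages reveal any linear encoder on $\mathbb R^n$. We determine how long protection can last when the encoder is an arbitrary keyed memoryless map that serves the same receiver and whose hidden part is $L$-Lipschitz in mean square. A forger requests codewords of her choice. She must then produce, within $\varepsilon$, the codeword of a signal at distance at least $\delta$ from all requested signals. Put $a=L\delta/\varepsilon$. Let $a$, $n$ and the excess redundancy tend to infinity, with signals in a cube of side at least $n^2\delta$.

If $\limsup a^2/n<1$, the best encoder withstands $\exp((1+o(1))n\Phi(a^2/n))$ requests, for an explicit function $\Phi$. When $a^2=o(n)$ this equals $\exp((\pi/2+o(1))a^2)$. Here intercepted codewords may carry Gaussian noise of size at most $\varepsilon$, and the lower bound assumes that either this size is $\varepsilon e^{-o(a^2)}$ or $\log n=o(a^2)$. If $\liminf a^2/n>1$, some encoder withstands any number of requests. With enough redundancy, the same laws hold for encoders that are Lipschitz for every key.

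*MSC:* 42C15, 42B10, 60G15, 94A62

*Keywords:* Frames; Erasure recovery matrices; Encoder protection; Mellin transform; Gaussian fields

## 1. Introduction

A redundant frame allows a signal to be recovered after some of its coefficients have been lost. The methods of Han and Sun [10] and of Larson and Scholze [11] do this by solving a system whose size is the number of erasures. Han, Larson, Scholze and Sun [9] observed that the receiver can be given a decoding frame $F$ and an erasure recovery matrix $M$ which together do not determine the encoding frame. They proposed this as a defense against impersonation and as a basis for electronic signatures.

Two limitations are pointed out in [9]. The protection is gone once $n$ independent messages have been sent, where $n$ is the dimension of the signal space [9, Remark 3.6]. Also, moving the encoder away from the canonical dual makes it less stable [9, Remarks 5.6 and 6.6].

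The first limitation comes from the linearity of the encoder, which the receiver never uses. In digital authentication [7, 17], a long enough key supports any number of messages, because different messages can have independent tags. A stable analog encoder must give nearby signals nearby codewords. This leads to the question studied here. *Among all encoders of a given stability that the receiver $(F,M)$ can serve, how many messages can the best one send before it can be forged?*

We answer this question, to first order in the exponent, for memoryless encoders with keys of unlimited size. Let $L$ be the mean square Lipschitz constant of the hidden part of the encoder. Let $\delta$ be the distance at which a signal counts as new, and let $\varepsilon$ be the accuracy required of a forgery. The answer is governed by $a=L\delta/\varepsilon$. For signals in a large cube, as $a$, $n$ and the excess redundancy grow, Theorem 3.3 gives the following.

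- If $a^2/n$ stays bounded away from $1$ from below, then every encoder can be forged after $\exp((1+o(1))n\Phi(a^2/n))$ chosen messages. The function $\Phi$ is given in (3). For $a^2=o(n)$ the exponent is $(\pi/2+o(1))a^2$, so neither a higher dimension nor a longer key helps.
- This exponent is attained, provided that either $\log n=o(a^2)$ or the intercepted codewords carry a small amount of noise.
- If $a^2/n$ stays bounded away from $1$ from above, then protection can last forever.

The analytic reason is that Lipschitz maps in high dimension obey an approximate mean value formula. At a typical point, such a map is close to a signed average of its values *outside* a ball about that point. We find the exponential order of the least total variation of such an average.

Several lines of earlier work are related. Authentication of analog sources under distortion constraints was studied in [13]. Learning Lipschitz maps from samples is treated in [1, 2, 12], where no neighborhood of the target is excluded from the data. Self-correction of Boolean functions of low sensitivity [8] is a discrete relative of our attack.

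We borrow three ideas. Matching a linear estimator with a dual extremal function is the method of optimal recovery [4], and complex analysis was used in this way for population recovery in [14]. The Mellin transform and harmonic measure were recently applied to the Cohn–Elkies and sign uncertainty problems in high dimension [15]; see also [5]. Finally, the encoder above the threshold comes from the classical extremal problem for compactly supported positive definite functions [6, 18]. The new results are the exponent below the threshold and the optimality of the threshold among all stable encoders.

Section 2 contains background, and Section 3 states the main theorem. In Section 4 we build two radial functions. The first gives the attack in Section 5, and the second gives the encoders in Section 6. In Section 7 we show that, with enough redundancy, receivers can verify these encoders without being able to forge them.

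## 2. Frames and erasures

All frames are real. Fix an $n\times N$ matrix $F$ and an $m\times N$ matrix $M$ such that $FF^*=I_n$, $MF^*=0$, and any $m$ columns of $M$ are linearly independent. Such pairs are constructed in [9, Section 5]. If $Mc=0$ and the coordinates in a set $\Lambda$ with $|\Lambda|\le m$ are erased, the receiver computes

$$c_\Lambda=-(M_\Lambda^*M_\Lambda)^{-1}M_\Lambda^*M_{\Lambda^c}c_{\Lambda^c},\qquad f=Fc. \tag{1}$$

Put
$$Z=\ker F\cap\ker M,\qquad r=\dim Z=N-m-n.$$
We call $r$ the *excess redundancy*, write $P_Z$ for the orthogonal projection onto $Z$, and identify $Z$ with $\mathbb R^r$. The vectors satisfying $Mc=0$ and $Fc=f$ are exactly those in $F^*f+Z$. Formula (1), and the way it amplifies channel noise, are the same for all of them.

We will use some standard facts about centered Gaussian fields $g$. The *Cameron–Martin space* of $g$ consists of the functions $h(x)=\mathbb E[g(x)X]$ with $X\in L^2$. Its norm $\|h\|_g$ is the least possible value of $\|X\|_{L^2}$. If $g$ is stationary with spectral measure $\tilde\nu$ and $q$ is real and even, then $x\mapsto\int e^{i\xi\cdot(x-f)}q(\xi)\,\tilde\nu(d\xi)$ has norm at most $\|q\|_{L^2(\tilde\nu)}$. For independent fields,
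$$\|h'+h''\|_{g'+g''}^2\le\|h'\|_{g'}^2+\|h''\|_{g''}^2.$$
We also use the Sudakov–Fernique and Dudley inequalities, Gaussian concentration (cf. [16]), and the bound $\mathbb P(\chi_r^2\le(1-\eta)r)\le e^{-\eta^2r/4}$.

## 3. Stable encoders and their lifetime

Signals are taken from the cube $\mathcal S=[0,R]^n$.

**Definition 3.1.** An *encoder* is a jointly measurable random map
$$E(f)=F^*f+\tau(f),\qquad \tau:\mathcal S\to Z.$$
Its randomness is the *key*, which is drawn once. The encoder is *$L$-stable* if
$$\mathbb E\|\tau(f)-\tau(f')\|^2\le L^2\|f-f'\|^2\qquad(f,f'\in\mathcal S).$$
It is *uniformly $L$-stable* if $\tau$ is $L$-Lipschitz for every key.

When $\tau$ is linear, $E$ is the analysis operator of a dual frame to $F$. Uniform $L$-stability then says that this frame has upper bound $1+L^2$.

**Definition 3.2.** A *forger* knows $F$, $M$ and the distribution of $E$. She chooses signals $f_1,\dots,f_Q$ adaptively. After each choice she receives $E(f_q)$ plus fresh Gaussian noise with covariance $(\sigma^2/r)I_N$. The value $\sigma=0$ is allowed. She then outputs $f\in\mathcal S$ and $c\in\mathbb R^N$, and she *succeeds* if
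$$\|f-f_q\|\ge\delta\ \text{ for all }q,\qquad \|c-E(f)\|\le\varepsilon .$$
An encoder is *$Q$-protected* if no such forger succeeds with probability greater than $\beta$. The *lifetime* $Q_*$ is the supremum of those $Q$ for which some $L$-stable encoder is $Q$-protected.

The forger's computing power is unlimited. Only the $Z$-components of her answers carry information about the key, and the noise in each of them has mean square norm $\sigma^2$.

For $y>0$ put
$$\operatorname{Ti}(y)=\int_0^y\frac{\arctan v}{v}\,dv,\qquad \alpha(y)=y\exp\Big(-\frac2\pi\operatorname{Ti}(y)\Big). \tag{2}$$
We have $(\log\alpha)'(y)=\frac{2}{\pi y}\arctan\frac1y>0$ and $\operatorname{Ti}(y)-\operatorname{Ti}(1/y)=\frac\pi2\log y$. Hence $\alpha$ maps $(0,\infty)$ increasingly onto $(0,1)$. Define $\Phi$ on $(0,1)$ by
$$\Phi(\alpha(y))=\int_0^y\arctan\frac1v\,dv=y\arctan\frac1y+\frac12\log(1+y^2). \tag{3}$$
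The ratio $\Phi(x)/x$ extends to a positive continuous function on $[0,1)$, with value $\pi/2$ at $0$. Also $\Phi(x)\to\infty$ as $x\to1$.

**Theorem 3.3.** *Put $a=L\delta/\varepsilon$. Let the parameters vary along a sequence on which*
$$n,a\to\infty,\qquad R\ge n^2\delta,\qquad 0\le\sigma\le\varepsilon,\qquad \beta\to0,\qquad \log(1/\beta)=o(r).$$

1. *If $\limsup a^2/n<1$, then $\log Q_*\le(1+o(1))\,n\Phi(a^2/n)$. If in addition*
$$\log\max\{\sigma/\varepsilon,\,1/n\}=o(a^2), \tag{4}$$
*then*
$$\log Q_*=(1+o(1))\,n\,\Phi(a^2/n).$$
*The right side equals $(\pi/2+o(1))a^2$ when $a^2=o(n)$.*
2. *If $\liminf a^2/n>1$, then eventually one $L$-stable encoder is $Q$-protected for every $Q$.*

*If $r/(n\log(R/\delta))\to\infty$, both statements remain true when only uniformly $L$-stable encoders are allowed.*

The proof occupies Sections 4–6. The problem depends only on $\tau$, so we may rescale the signals. In those sections we take $\delta=1$, and thus $L=a\varepsilon$.

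## 4. Two radial functions

Fix $\alpha_0<1$ and $0<\eta<1/10$. Constants may depend on these two numbers. Let $b\to\infty$ with $b^2\le\alpha_0n$, and put $\lambda=n/2$ and $s_0=b^2/2$. Define $T$ by $\alpha(T/\lambda)=b^2/n$, and set
$$\varphi(t)=\int_0^{|t|}\arctan\frac\lambda v\,dv,\qquad \kappa=\varphi(T).$$
The function $\varphi$ is $\frac\pi2$-Lipschitz. By (2) and (3),
$$s_0=Te^{-\frac2\pi\operatorname{Ti}(T/\lambda)},\qquad 2\kappa=n\Phi(b^2/n),\qquad T\asymp\kappa\asymp b^2,\qquad T=O(\lambda). \tag{5}$$

Let $\theta$ be uniformly distributed on the unit sphere of $\mathbb R^n$, and let
$$J(s)=\mathbb E\cos(\sqrt{2ns}\,\theta_1).$$
Then $|J|\le1$ and $0\le1-J(s)\le s$. The mean of $e^{i\xi\cdot x}$ over the sphere $\|x\|^2=u$ is $J(u\|\xi\|^2/2n)$.

**Theorem 4.1.** *For all large $b$ the following hold.*

1. *There is a real function $w$ supported on $[1,\infty)$ such that*
$$\int w(u)\frac{du}u=1,\qquad \int\sqrt u\,|w(u)|\frac{du}u=O(e^\kappa),$$
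*and*
$$\Big|1-\int J(su)w(u)\frac{du}u\Big|\le(1+2\eta)\sqrt{s/s_0}\qquad(s\ge0). \tag{6}$$
2. *There is a real function $\mu$ on $(0,\infty)$ such that*
$$|\mu(s_0y)|=O\big(\min\{y,1/y\}^{3/4}\big),\qquad\int\sqrt s\,|\mu(s)|\frac{ds}s\le(1+2\eta)\sqrt{s_0},$$
*and such that $p(u)=\int J(su)\mu(s)\frac{ds}s$ satisfies $p(0)=1$ and*
$$|u^jp^{(j)}(u)|\le T^{O(1)}e^{-\kappa}\qquad(u\ge1,\ j=0,1,2). \tag{7}$$

Both functions come from a single holomorphic function, and we need three lemmas to construct and use it. Write $z=x+it$, and write $\int_{(x)}$ for the upward integral along $\operatorname{Re}z=x$. Put
$$\gamma(z)=\frac{\Gamma(1+z)\Gamma(\lambda)}{\lambda^z\,\Gamma(\lambda-z)}.$$

**Lemma 4.2.** *For $v>0$,*
$$J(v)-1=\frac1{2\pi i}\int_{(-1/2)}\gamma(z)v^{-z}\frac{dz}z. \tag{8}$$
*For $|x|\le3/4$ we have $|\gamma(z)|=e^{-\varphi(t)}(2+|t|)^{O(1)}$. If also $|t|\le T^{1/4}$, then $\gamma(z)=\Gamma(1+z)(1+O(T^{-1/2}))$.*

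**Proof.** Let $Y$ be half the squared norm of a standard Gaussian vector in $\mathbb R^n$. Then $\mathbb EJ(vY/\lambda)=e^{-v}$ and $\mathbb E(Y/\lambda)^{-z}=\lambda^z\Gamma(\lambda-z)/\Gamma(\lambda)$. For $-1<x<0$, the Mellin transform of $e^{-v}-1$ is $\Gamma(z)$. By Fubini's theorem, that of $J-1$ is therefore $\gamma(z)/z$. This function is integrable on $x=-1/2$, so Mellin inversion gives (8).

We have $\Gamma'/\Gamma(\zeta)=\log\zeta+O(1/|\zeta|)$ for $\operatorname{Re}\zeta\ge1$. Integrating from $\lambda$ to $\lambda-x$ and then vertically gives
$$\log\frac{|\Gamma(\lambda-z)|}{\Gamma(\lambda)}=-x\log\lambda-\int_0^{|t|}\arctan\frac v\lambda\,dv+O(\log(2+|t|)).$$
Together with $|\Gamma(1+z)|=e^{-\pi|t|/2}(2+|t|)^{O(1)}$, this proves the first estimate. For $|t|\le T^{1/4}$, the same formula for $\Gamma'/\Gamma$ gives
$$\log\Gamma(\lambda)-\log\Gamma(\lambda-z)=z\log\lambda+O((1+|z|^2)/\lambda).$$
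The second estimate follows because $T=O(\lambda)$. $\square$

**Lemma 4.3.** *There is a zero-free holomorphic function $U$ on $x>-1$, real on the real axis and with $U(0)=1$, which has the following properties.*

1. *For $x\ge-3/4$, we have $|U(z)|=O(e^\kappa|1+z|^{1/2})$ and $|1/U(z)|=O(e^\kappa)$.*
2. *For $|x|\le3/4$, we have $|U(z)|=e^{\min\{\varphi(t),\kappa\}}(T+|t|)^{O(1)}$.*
3. *The function $H(z)=s_0^{-z}\gamma(z)U(z)$ equals $1+O(T^{-1/4})$ for $|x|\le3/4$ and $|t|\le T^{1/4}$.*

**Proof.** Let $\psi=\min\{\varphi,\kappa\}$. For $x>0$ put
$$\Psi(z)=\frac2\pi\int_0^\infty\psi(v)\frac{z}{z^2+v^2}\,dv .$$
The real part of $\Psi$ is the Poisson integral of $\psi$, so $0\le\operatorname{Re}\Psi\le\kappa$. Since $|\psi(t+v)-\psi(t)|\le\min\{\pi|v|/2,\kappa\}$, we also have
$$\operatorname{Re}\Psi(z)=\psi(t)+O(\log T)\qquad(0<x\le2).$$
Define
$$U(z)=e^{\Psi(1+z)-\Psi(1)}\,\frac{(1+z)^{1+z}e^{-z}}{\Gamma(1+z)} .$$
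By Stirling's formula, the last fraction has modulus comparable to $|1+z|^{1/2}$ for $x\ge-3/4$. This proves parts 1 and 2.

For real $z>0$, integration by parts gives $\Psi(z)=\frac2\pi\int_0^T\arctan(\lambda/v)\arctan(z/v)\,dv$. Differentiating and continuing analytically, we get
$$\Psi'(z)=\int_0^T\Big(1-\frac2\pi\arctan\frac v\lambda\Big)\frac{v\,dv}{v^2+z^2}.$$
For $x\ge1/4$ and $|z|\le T/2$, this equals
$$\log\frac Tz+\frac12\log\Big(1+\frac{z^2}{T^2}\Big)-\frac2\pi\operatorname{Ti}(T/\lambda)+\frac2\pi\int_0^T\frac{\arctan(v/\lambda)}{v}\,\frac{z^2\,dv}{v^2+z^2}.$$
The last term is $O(|z|^2/\lambda)$, since $\int_{\mathbb R}dv/|v^2+z^2|\le\pi/x$ by the Cauchy–Schwarz inequality. Hence, by (5),
$$\Psi'(z)=\log(s_0/z)+O(|z|^2/T).$$
Now let $z$ lie in the region of part 3, and integrate from $1$ to $1+z$. We obtain
$$\Psi(1+z)-\Psi(1)=z\log s_0-(1+z)\log(1+z)+z+O(T^{-1/4}).$$
Thus $U(z)=s_0^z\,\Gamma(1+z)^{-1}(1+O(T^{-1/4}))$, and Lemma 4.2 completes the proof. $\square$

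Next we introduce two cutoffs,
$$K(z)=(1+\eta z/k)^{-k},\qquad \chi(z)=\frac1{\sqrt\pi}\int_{-T}^Te^{(z-iv)^2}dv .$$
Here $k$ is a fixed integer, large compared with the exponents $O(1)$ in Lemmas 4.2 and 4.3. Those exponents do not involve $K$.

We have $K(z)=\mathbb EX^{-z}$, where $\log X$ is $\eta$ times the mean of $k$ independent unit exponential variables. In particular,
$$\mathbb E\sqrt X=K(-1/2)\le1+\eta .$$
The integral defining $\chi$ would equal $1$ if it were taken over all of $\mathbb R$. Hence, for $|x|\le3/4$,
$$|\chi(z)|=O\big(e^{-(|t|-T)_+^2}\big),\qquad|1-\chi(z)|=O\big(e^{-(T-|t|)_+^2}\big). \tag{9}$$

**Lemma 4.4.** *Uniformly for $|x|\le3/4$,*
$$\int_{\mathbb R}|H-1|\,|K|\,dt=o(1),\qquad\int_{\mathbb R}\Big|\frac\chi H-1\Big|\,|K|\,dt=o(1).$$

**Proof.** The range $|t|\le T^{1/4}$ contributes $o(1)$ by Lemma 4.3(3) and (9). Everywhere in the strip, Lemmas 4.2 and 4.3(2) give
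$$|H(z)|=e^{-(\varphi(t)-\kappa)_+}(T+|t|)^{O(1)}.$$
Since $(\varphi(t)-\kappa)_+\le\frac\pi2(|t|-T)_+$, it follows from (9) that both $|H|$ and $|\chi/H|$ are at most $(T+|t|)^{O(1)}$. For $|t|>T^{1/4}$ this is $|t|^{O(1)}$, while $|K|=O(|t|^{-k})$. So this range also contributes $o(1)$. $\square$

**Proof of Theorem 4.1.** For part 1, define
$$w(u)=\frac1{2\pi i}\int_{(-3/4)}U(z)K(z)u^z\,dz .$$
This function is real, and $|w(u)|=O(e^\kappa u^{-3/4})$ by Lemma 4.3(1). The same lemma allows us to move the line arbitrarily far to the right, which shows that $w=0$ on $(0,1)$. Mellin inversion gives
$$\int u^{-z}w(u)\frac{du}u=U(z)K(z)\qquad(x>-3/4).$$
This proves the first two assertions.

Put $y=s/s_0$. By (8) and Fubini's theorem,
$$\int J(su)w(u)\frac{du}u-1=\frac1{2\pi i}\int_{(-1/2)}H(z)K(z)y^{-z}\frac{dz}z .$$
By Lemma 4.4, replacing $H$ with $1$ changes the right side by $o(1)\sqrt y$. After this replacement the right side equals $-\mathbb P(yX>1)$, because the Mellin transform of $y\mapsto\mathbb P(yX>1)$ is $-K(z)/z$. Markov's inequality gives $\mathbb P(yX>1)\le(1+\eta)\sqrt y$, and (6) follows.

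For part 2, define the real function $\mu$ by
$$\mu(s_0y)=\frac1{2\pi i}\int_{(0)}\frac{\chi(z)K(z)}{H(z)}\,y^z\,dz .$$
If $\chi/H$ is replaced with $1$, the integral becomes the density $\rho(y)$ of $X$ with respect to $dy/y$. Moving the line to $x=\pm3/4$ and applying Lemma 4.4, we find
$$|\mu(s_0y)-\rho(y)|=o(1)\min\{y,1/y\}^{3/4},\qquad \rho(y)=O\big(\min\{y,1/y\}^{3/4}\big).$$
This gives the pointwise bound on $\mu$, and also $\int\sqrt s\,|\mu|\,ds/s\le(1+\eta+o(1))\sqrt{s_0}$. Moreover,
$$\int s^{-z}\mu(s)\frac{ds}s=\frac{\chi(z)K(z)}{\gamma(z)U(z)}\qquad(|x|<3/4),$$
so $p(0)=\chi(0)=1+o(1)$.

Insert (8) in the definition of $p$, and move the line from $x=-1/2$ to $x=1/2$. The residue at $0$ cancels $p(0)$, leaving
$$p(u)=\frac1{2\pi i}\int_{(1/2)}\frac{\chi(z)K(z)}{U(z)}u^{-z}\frac{dz}z .$$
For $u\ge1$, the same integral without $\chi$ vanishes, as we see by moving the line to the right. We may therefore replace $\chi$ with $\chi-1$. By (9), Lemma 4.3(2) and the Lipschitz bound on $\varphi$,
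$$\Big|\frac{\chi-1}{U}\Big|\le e^{-\kappa}\,e^{-(T-|t|)_+^2+\frac\pi2(T-|t|)_+}(T+|t|)^{O(1)}\le e^{-\kappa}(T+|t|)^{O(1)} .$$
Since $k$ is large, we can differentiate twice under the integral, and (7) follows. Finally, divide $\mu$ by $\chi(0)$. $\square$

## 5. Existence of forgeries

The function $w$ provides the mean value formula described in the introduction. The resulting attack is linear and nonadaptive, and it does not depend on the encoder.

**Theorem 5.1.** *Let $\delta=1$ and $R\ge n^2$, and let $b,\eta,\kappa$ be as in Section 4. There is a forger who chooses $f$ uniformly from $\mathcal S$ and makes $O(b^3e^{2\kappa})$ requests, with the following properties. With probability $1-o(1)$, all of her requests are at distance at least $1$ from $f$. For every $L$-stable encoder, her output $c$ satisfies*
$$\mathbb E\|c-E(f)\|^2\le(1+2\eta)^2\frac{L^2}{b^2}+\frac{4L^2+2\sigma^2}{b^3}.$$

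**Proof.** Let $\varpi:\mathbb R^n\to\mathcal S$ replace each coordinate by its distance to $2R\mathbb Z$. This map is $1$-Lipschitz and is the identity on $\mathcal S$. Put
$$V=\int\sqrt u\,|w(u)|\frac{du}u,\qquad Q=\lceil V^2b^3\rceil.$$
Set $u_0=1$, and draw $u_1,\dots,u_Q$ independently from $V^{-1}\sqrt u\,|w(u)|\,du/u$. Draw independent uniform unit vectors $\theta^{(0)},\dots,\theta^{(Q)}$. The forger requests
$$f_q=\varpi\big(f+\sqrt{u_q}\,\theta^{(q)}\big),\qquad 0\le q\le Q.$$
Let $y_q$ be the $Z$-component of the $q$th answer. She outputs
$$c=F^*f+y_0+\frac VQ\sum_{q=1}^Q\frac{\operatorname{sgn}w(u_q)}{\sqrt{u_q}}\,(y_q-y_0). \tag{10}$$

Subtracting $\tau(0)$ from $\tau$ does not change the error, so we assume that $\tau(0)=0$. Then $\tilde\tau=\tau\circ\varpi$ is a periodic $L$-Lipschitz map into the Hilbert space of square integrable $Z$-valued functions of the key.

Since $\int w\,du/u=1$, the conditional mean of $P_Zc$ given $f$, the key and $y_0$ is
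$$\mathcal A\tilde\tau(f)=\int\mathbb E_\theta\,\tilde\tau(f+\sqrt u\,\theta)\,w(u)\frac{du}u .$$
The summands in (10) are conditionally independent, and $\|f_q-f_0\|\le2\sqrt{u_q}$. Therefore
$$\mathbb E\|P_Zc-\mathcal A\tilde\tau(f)\|^2\le\frac{V^2}Q(4L^2+2\sigma^2)\le\frac{4L^2+2\sigma^2}{b^3}.$$

To bound the bias, expand $\tilde\tau=\sum_\xi c_\xi e^{i\xi\cdot x}$ in a Fourier series. Apply Parseval's identity to the difference quotients in each coordinate direction, and then Fatou's lemma. This gives
$$\sum_\xi\|\xi\|^2\|c_\xi\|^2\le nL^2. \tag{11}$$
The operator $\mathcal A$ multiplies $c_\xi$ by $\int J(su)w(u)\,du/u$, where $s=\|\xi\|^2/2n$. By (6) and (11), the mean of $\|\tilde\tau-\mathcal A\tilde\tau\|^2$ over a period is at most
$$(1+2\eta)^2\frac{L^2}{2s_0}=(1+2\eta)^2\frac{L^2}{b^2}.$$
The operator $\mathcal A$ commutes with the reflections in the faces of $\mathcal S$, so this is also the mean over $\mathcal S$. Adding the two orthogonal errors proves the stated bound.

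It remains to check that folding does not bring a request close to $f$. Put $D=\sqrt n$. With probability at least $1-2/\sqrt n$, the point $f$ is at distance at least $D$ from $\partial\mathcal S$. In that case $\varpi^{-1}(f)$ is $2D$-separated. A request is at distance less than $1$ from $f$ only if $f+\sqrt u\,\theta$ lies in the open unit ball about a point of $\varpi^{-1}(f)\setminus\{f\}$. This requires $\sqrt u\ge2D-1$.

Choose a point of the sphere $\|x-f\|=\sqrt u$ in each such ball that meets it. The caps of chordal radius $2$ about these points cover the bad set. The open caps of chordal radius $D-1$ about them are disjoint. On this sphere, the chordal distance $v$ from a fixed point has density proportional to
$$v^{n-2}(1-v^2/4u)^{(n-3)/2}.$$
The second factor lies between $(15/16)^{n/2}$ and $1$ for $v\le D-1$. Hence each request is bad with probability at most $(3/(D-1))^{n-1}$. Since $Q=e^{O(n)}$, a union bound finishes the proof. $\square$

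**Remark 5.2.** If the encoder is uniformly $L$-stable and $r<n$, then its derivative has rank at most $r$. The right side of (11) improves to $rL^2$, and the attack becomes cheaper. So the last assertion of Theorem 3.3 cannot hold without some lower bound on $r/n$.

## 6. Constructions of protected encoders

Given a centered Gaussian field $g$ on $\mathcal S$, the *encoder generated by $g$* has
$$\tau=r^{-1/2}(g_1,\dots,g_r),$$
where the $g_i$ are independent copies of $g$. We first give a criterion for such an encoder to be protected.

**Lemma 6.1.** *Suppose that, whenever $f_1,\dots,f_Q\in\mathcal S$ are at distance at least $1$ from $f\in\mathcal S$, there is a function $h$ with $h(f)=1$ and*
$$\|h\|_g^2+\sigma^{-2}\sum_qh(f_q)^2\le\frac{1-\eta}{\varepsilon^2}. \tag{12}$$
*For $\sigma=0$, this is understood to require that all $h(f_q)$ vanish. Then a forger making $Q$ requests succeeds against the encoder generated by $g$ with probability at most $e^{-\eta^2r/4}$.*

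**Proof.** First fix the points, and let $z_q$ be independent standard normal variables. For any coefficients $d_q$,
$$1=\Big(h(f)-\sum d_qh(f_q)\Big)+\sum d_qh(f_q).$$
The Cauchy–Schwarz inequality and (12) give
$$1\le\frac{1-\eta}{\varepsilon^2}\,\mathbb E\Big(g(f)-\sum d_q\big(g(f_q)+\sigma z_q\big)\Big)^2 .$$
Thus the conditional variance of $g(f)$, given these observations, is at least $\varepsilon^2/(1-\eta)$.

Now condition on the forger's own randomness. Each request is a function of the earlier answers. By induction on $q$, the conditional law of the $g_i$ given the answers is that of independent Gaussian fields. Their covariance is the one they would have if the requested points had been fixed in advance.

The output $(f,c)$ is a function of the answers. If $f$ is at distance at least $1$ from every request, then $\tau(f)$ is conditionally a spherical Gaussian vector with total variance at least $\varepsilon^2/(1-\eta)$. Among balls of radius $\varepsilon$, the one centered at its mean has the largest probability. That probability is at most $\mathbb P(\chi^2_r\le(1-\eta)r)$. $\square$

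The first construction is for $\limsup a^2/n<1$. Its second step handles exact or nearly exact codewords, by masking the information in closely spaced requests.

**Construction Algorithm 1.**

**Step 1.** *Take $\mu$ from Theorem 4.1 with $b=(1-6\eta)a$. Put*
$$\mu_1(s)=\mu((1-\eta)^2s),\qquad A=\frac{1+2\eta}{1-\eta}\sqrt{s_0},\qquad L_1=(1-\eta)L .$$
*Let $g'$ be the stationary Gaussian field with covariance*
$$\mathbb E\,g'(x)g'(x')=\int J(s\|x-x'\|^2)\,\nu(ds),\qquad\nu(ds)=\frac{L_1^2}{2A}\,\frac{|\mu_1(s)|}{\sqrt s}\,\frac{ds}s .$$

**Step 2.** *For $\ell\ge0$, triangulate $\mathbb R^n$ by the hyperplanes on which some $x_i$ or $x_i-x_j$ belongs to $(2^{-\ell}/n)\mathbb Z$. Let $\Delta_{\ell,v}$ be the piecewise linear hat function at the vertex $v$. With fresh independent standard normal variables $\zeta_{\ell,v}$, put*
$$g''=\frac\varepsilon{n^2}\sum_{\ell\ge0}3^{-\ell}\sum_v\zeta_{\ell,v}\Delta_{\ell,v}.$$

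**Step 3.** *Use the encoder generated by $g=g'+g''$.*

The triangulations in Step 2 are the nested Freudenthal triangulations. Their simplices at level $\ell$ have diameter $2^{-\ell}/\sqrt n$. On each simplex, every partial derivative of a piecewise linear function is a difference of two vertex values divided by the mesh. Hence a Hilbert space valued piecewise linear function whose vertex values have norm at most $1$ has Lipschitz constant at most $2^{\ell+1}n^{3/2}$.

**Proposition 6.2.** *Assume the hypotheses of Theorem 3.3(1), including (4). Eventually the encoder of Construction Algorithm 1 is $L$-stable, and it satisfies the hypothesis of Lemma 6.1 for all $Q\le e^{2(1-\eta)\kappa}$.*

**Proof.** By Theorem 4.1, the measure $\nu$ is finite and $\int\sqrt s\,|\mu_1|\,ds/s\le A$. Thus $\int s\,d\nu\le L_1^2/2$. Since $1-J(s)\le s$, the field $g'$ is $L_1$-Lipschitz in mean square. Summing over the levels shows that $g''$ is $O(\varepsilon/\sqrt n)$-Lipschitz in mean square. This constant is $o(L)$, so the encoder is $L$-stable.

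Given $f$, put
$$h_0(x)=p\Big(\frac{\|x-f\|^2}{(1-\eta)^2}\Big)=\int J(s\|x-f\|^2)\,\mu_1(s)\frac{ds}s .$$
Then $h_0(f)=1$. The density of $\mu_1(s)\,ds/s$ with respect to $\nu$ is $\pm2A\sqrt s/L_1^2$. Consequently
$$\|h_0\|_{g'}^2\le\frac{2A^2}{L_1^2}=\frac{(1+2\eta)^2(1-6\eta)^2}{(1-\eta)^4\,\varepsilon^2}\le\frac{(1-\eta)^2}{\varepsilon^2}. \tag{13}$$
By (7), both $|h_0|$ and the operator norm of its Hessian are bounded by some $B=T^{O(1)}e^{-\kappa}$ on the set $\|x-f\|\ge1-\eta$.

Suppose first that $\sigma/\varepsilon\ge1/n$. By (4) and (5),
$$\sigma^{-2}\sum_qh_0(f_q)^2\le QB^2/\sigma^2\le\varepsilon^{-2}e^{-2\eta\kappa+o(a^2)}=o(\varepsilon^{-2}).$$
So $h=h_0$ satisfies (12).

Now suppose that $\sigma/\varepsilon<1/n$, so that $\log n=o(a^2)$. Let $I_\ell$ denote piecewise linear interpolation at level $\ell$, with $I_{-1}=0$, and write
$$(I_\ell-I_{\ell-1})h_0=\sum_vd_{\ell,v}\Delta_{\ell,v}.$$
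Let $V_\ell$ be the set of vertices $v$ for which $\Delta_{\ell,v}(f_q)\ne0$ for some $q$. Then $|V_\ell|\le(n+1)Q$. Every simplex containing a request lies in the set $\|x-f\|\ge1-\eta$. Taylor's theorem on the simplices of level $\ell-1$ therefore gives $|d_{\ell,v}|\le4^{-\ell}B$ for $v\in V_\ell$ and $\ell\ge1$. The same bound holds for $\ell=0$, since $d_{0,v}=h_0(v)$. Define
$$h_1=\sum_{\ell\ge0}\sum_{v\in V_\ell}d_{\ell,v}\Delta_{\ell,v}.$$
The sum telescopes at each request, so $h_1(f_q)=h_0(f_q)$. Each retained hat function is supported within $2/\sqrt n$ of a request, so $h_1(f)=0$. Finally,
$$\|h_1\|_{g''}^2\le\frac{n^4}{\varepsilon^2}(n+1)QB^2\sum_{\ell\ge0}(3/4)^{2\ell}=o(\varepsilon^{-2}).$$
By (13), the function $h=h_0-h_1$ satisfies (12). $\square$

Above the threshold, the codewords of signals at distance at least $1$ can be made independent. We use a convolution square, as in [6, 18].

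**Construction Algorithm 2.**

**Step 1.** *Put $j=\lceil\sqrt n\rceil$ and $\omega(x)=(1-4\|x\|^2)_+^{\,j}$.*

**Step 2.** *Use the encoder generated by the stationary Gaussian field $g'$ with covariance*
$$\frac{\varepsilon^2}{1-\eta}\cdot\frac{\langle\omega(\cdot-x),\omega(\cdot-x')\rangle}{\|\omega\|_2^2}.$$

**Proposition 6.3.** *Assume the hypotheses of Theorem 3.3(2), and let $\eta$ be sufficiently small. Eventually the encoder of Construction Algorithm 2 is $(1-\eta)L$-stable, and it satisfies the hypothesis of Lemma 6.1 for every $Q$.*

**Proof.** Take $h(x)=\mathbb E[g'(x)g'(f)]/\mathbb E[g'(f)^2]$. Then $h(f)=1$ and $\|h\|_{g'}^2=(1-\eta)/\varepsilon^2$. Also $h(x)=0$ for $\|x-f\|\ge1$, so (12) holds.

Evaluating two beta integrals gives
$$\frac{\|\nabla\omega\|_2^2}{\|\omega\|_2^2}=n(n+4j)\frac{2j}{2j-1}=(1+o(1))n^2 .$$
Since $\omega$ is radial, $g'$ is $L_1$-Lipschitz in mean square, where
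$$L_1^2=\frac{\varepsilon^2}{1-\eta}\cdot\frac{\|\nabla\omega\|_2^2}{n\|\omega\|_2^2}=(1+o(1))\frac{n\varepsilon^2}{1-\eta}.$$
As $L^2=a^2\varepsilon^2$ and $\liminf a^2/n>1$, we have $L_1\le(1-\eta)L$ for small $\eta$. $\square$

With more redundancy, stability in mean square becomes uniform stability.

**Lemma 6.4.** *In the setting of Proposition 6.2 or 6.3, suppose that $r/(n\log R)\to\infty$. Then $\tau$ is $L$-Lipschitz on $\mathcal S$ with probability $1-o(1)$.*

**Proof.** In both constructions, the spectral measure $\tilde\nu$ of $g'$ is rotation invariant and satisfies
$$\int\|\xi\|^2d\tilde\nu\le nL_1^2,\qquad\int\|\xi\|^{9/4}d\tilde\nu\le n^{O(1)}L_1^2 .$$
For the first construction, use $\|\xi\|^2=2ns$ and the pointwise bound on $\mu$. For the second, beta integrals show that the Laplacian of $\omega$ has $L^2$ norm at most $n^{O(1)}\|\omega\|_2$.

For $x\in\mathcal S$ and a unit vector $e$, let $Y_{x,e}=\partial_eg'(x)$. Then $\|Y_{x,e}\|_{L^2}\le L_1$, and
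$$\|Y_{x,e}-Y_{x',e'}\|_{L^2}\le L_1\|e-e'\|+n^{O(1)}L_1\|x-x'\|^{1/8}.$$
The covering numbers of this process at scale $tL_1$, for $0<t\le2$, are at most $(nR/t)^{O(n)}$. By Dudley's theorem, $g'$ has a $C^1$ version and
$$\mathbb E\sup Y_{x,e}=O\big(L_1\sqrt{n\log R}\big).$$

Let $\tau'$ be the part of $\tau$ coming from $g'$. Its Lipschitz constant is the supremum of $r^{-1/2}\sum_iv_iY^{(i)}_{x,e}$ over $x$, $e$ and unit vectors $v\in\mathbb R^r$. For two members $Y,Y'$ of the process and unit vectors $v,v'$,
$$\mathbb E\Big(\sum_i\big(v_iY^{(i)}-v_i'Y'^{(i)}\big)\Big)^2=\mathbb E(Y-Y')^2+\mathbb E[YY']\,\|v-v'\|^2 .$$
Since $\mathbb E[YY']\le L_1^2$, the Sudakov–Fernique inequality gives
$$\mathbb E\operatorname{Lip}(\tau')\le L_1+r^{-1/2}\,\mathbb E\sup Y_{x,e}=(1+o(1))L_1 .$$
By Gaussian concentration, the fluctuations of $\operatorname{Lip}(\tau')$ are $O(L_1/\sqrt r)$.

For the part coming from $g''$, at most $(2^\ell nR+2)^n$ vertices of level $\ell$ affect $\mathcal S$. The expected maximum norm of that many standard Gaussian vectors in $\mathbb R^r$, divided by $\sqrt r$, is $O(1+\sqrt\ell)$. Summing over the levels, this part has expected Lipschitz constant $O(\varepsilon/\sqrt n)=o(L)$. Since $L_1\le(1-\eta)L$, the lemma follows. $\square$

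**Proof of Theorem 3.3.** For the upper bound in part 1, fix a small $\eta$ and apply Theorem 5.1 with $b=(1+4\eta)a$. Eventually the mean square error is at most $(1-\eta)\varepsilon^2$. By Markov's inequality, the forger succeeds with probability at least $\eta-o(1)$, which exceeds $\beta$. Hence
$$\log Q_*\le n\Phi\big((1+4\eta)^2a^2/n\big)+O(\log a).$$

Under (4), Proposition 6.2 and Lemma 6.1 give a forging probability of at most $e^{-\eta^2r/4}$. This is eventually less than $\beta/2$, so
$$\log Q_*\ge(1-\eta)\,n\Phi\big((1-6\eta)^2a^2/n\big)-O(1).$$
The function $\Phi(x)/x$ is positive and uniformly continuous on compact subintervals of $[0,1)$. Letting $\eta\to0$ proves part 1. Part 2 follows from Proposition 6.3 and Lemma 6.1.

For the last assertion, the upper bound already covers uniformly stable encoders. For the lower bounds, condition the key on the event in Lemma 6.4. The resulting encoder is uniformly $L$-stable, and every forging probability is at most doubled. $\square$

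## 7. Authentication

It is suggested in [9, Section 8] that a receiver should authenticate a sender by means of a small part of the encoder. We now do this for the uniformly stable encoders just constructed. As in multi-receiver authentication [3], each verifier is given a different part of the key.

Verifier $i$ receives a secret $d\times r$ matrix $\Pi_i$ with independent $N(0,1/d)$ entries, together with the function $\Pi_i\tau$. After repairing erasures by (1), he accepts a vector $c$ if
$$Fc\in\mathcal S\qquad\text{and}\qquad\|\Pi_i(P_Zc-\tau(Fc))\|\le\varepsilon/2 .$$

**Proposition 7.1.** *Assume the hypotheses of Proposition 6.2 or 6.3 and of Lemma 6.4. Let $Q$ be in the range allowed there, and condition the key on $\tau$ being $L$-Lipschitz.*

1. *Let $c=E(f)+e$, where $(f,e)$ is independent of $\Pi_i$, $Fc\in\mathcal S$, and $\sqrt{1+L^2}\,\|e\|\le\varepsilon/4$. Then verifier $i$ accepts $c$ with probability $1-e^{-\Omega(d)}$.*
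2. *Suppose that a coalition of other verifiers, holding $o(r)$ rows in total, makes $Q$ requests and then submits one vector $c$. The probability that $Fc$ is at distance at least $\delta$ from all requests and that verifier $i$ accepts is at most $e^{-\Omega(d)}+e^{-\Omega(r)}$.*

**Proof.** For a nonzero vector $v$ independent of $\Pi_i$, the ratio $\|\Pi_iv\|/\|v\|$ lies in $[1/2,2]$ except with probability $e^{-\Omega(d)}$. In part 1,
$$\|P_Zc-\tau(Fc)\|\le\|P_Ze\|+L\|Fe\|\le\sqrt{1+L^2}\,\|e\|\le\varepsilon/4,$$
which proves the claim.

For part 2, consider first the unconditioned key, whose law is invariant under rotations of $Z$. We may assume that the coalition's rows are supported on the first $r_0=o(r)$ coordinates, and we reveal those coordinates of $\tau$ completely. The proof of Lemma 6.1 applies to the remaining coordinates. It shows that a new signal $Fc\in\mathcal S$ satisfies $\|P_Zc-\tau(Fc)\|\le\varepsilon$ with probability at most
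$$\mathbb P\big(\chi^2_{r-r_0}\le(1-\eta)r\big)=e^{-\Omega(r)}.$$
Conditioning the key at most doubles this probability. Since $\Pi_i$ is independent of $(c,\tau)$, the claim follows. $\square$

## 8. Concluding remarks

The tradeoff between stability and protection observed in [9] is present for every stable memoryless encoder. Under the hypotheses of Theorem 3.3, the lifetime has exponent $n\Phi(a^2/n)$ below the threshold $L\delta/\varepsilon=\sqrt n$, and it is infinite above that threshold. The encoders that attain these bounds use the decoder and the erasure recovery matrix of [9] without any change.

Some cases are not settled here. One is the critical window $a^2=(1+o(1))n$. Another is the sharp exponent for uniformly stable encoders when $r=O(n\log(R/\delta))$. A third is the lower bound for exact codewords when $a^2=O(\log n)$.

The security proved here is information theoretic, and the keys are entire random fields. It would be of interest to attain the same lifetime with short keys against computationally bounded forgers. Encoders that keep a state, draw fresh randomness for each message, or quantize before signing are outside Definition 3.1 or its stability condition, and the attack of Section 5 does not apply to them.
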